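# Representation Costs of Very Deep Regularized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Very deep regularized networks are known to favor functions of low rank, but it has been unclear which notion of rank they use. Jacot conjectured that the weight-decay cost of a piecewise linear function, divided by the depth, converges to its bottleneck rank: the smallest dimension through which the function factors. We disprove this conjecture. By separating the scale of a subnetwork from its direction, we show that the limiting cost never exceeds the Jacobian rank by more than one, whereas the bottleneck rank can be twice as large. We then study soft top-$k$ selection, where we find that the additive constant is optimal and that the limit need not be an integer: for one map on the three-dimensional cube, it equals $3/2^{2/3}$. All results hold for $\ell_1$-regularization as well.

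## 1 Introduction

Neural networks are usually trained with a penalty on their parameters, such as weight decay or an $\ell_1$-term. The effect of the penalty on the fitted function is described by the *representation cost* $R_L(f)$, the smallest penalty with which a network of depth $L$ computes $f$. This cost is well understood for linear networks (Dai et al., 2021) and for one hidden layer (Savarese et al., 2019; Ongie et al., 2020). Norm-controlled networks of larger, fixed depth are an active topic (Parkinson et al., 2024; Nakhleh and Nowak, 2026).

A basic question is what happens when the depth grows. For linear networks, $R_L(f)/L$ converges to the rank of $f$. For ReLU networks with weight decay, Jacot (2023a) showed that the limiting cost lies between two nonlinear notions of rank:

$$\operatorname{rank}_{\rm J}(f)\;\le\;\lim_{L\to\infty}\frac{R_L(f)}{L}\;\le\;\operatorname{rank}_{\rm BN}(f).\tag{1}$$

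The *Jacobian rank* on the left is the largest rank of the derivative of $f$. The *bottleneck rank* on the right is the smallest $m$ such that $f$ factors through $\mathbb R^m$. Jacot (2023a,b) conjectured that the upper bound is an equality. This picture has since been carried over to convolutional and residual architectures (Wen and Jacot, 2024; Boix-Adsera, 2025). But we are not aware of any improvement of (1), nor of any function with two different ranks for which the limit has been computed.

In this paper, we settle the conjecture with an idea from a different context. To derive statistical guarantees, Taheri et al. (2021) split a network into a *scale* and a *direction*, and they relate the scale to the total penalty through the inequality of arithmetic and geometric means. We apply this splitting to parts of a network. At large depth, the penalty charges for maintaining the scale of a signal over many layers, while occasional recodings of the signal cost almost nothing. Different parts of the signal can therefore take turns in a single amplifying neuron. We obtain

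$$\operatorname{rank}_{\rm J}(f)-o(1)\;\le\;\frac{R_L(f)}{L}\;\le\;\operatorname{rank}_{\rm J}(f)+1+o(1)$$

for every piecewise linear $f$.

We then specialize to soft top-$k$ selection, which has Jacobian rank $k$ and bottleneck rank $2k$. A new lower bound shows that its cost equals neither rank. For $k=1$ and odd input dimension $d\ge3$, we find the exact limit

$$\lim_{L\to\infty}\frac{R_L(f)}{L}=a^{-a}(1-a)^{-(1-a)}\qquad\text{with}\quad a=\frac{d+1}{2d}.$$

Section 2 introduces the framework and the general bound. Section 3 treats the example. Section 4 states the technical results behind the upper and lower bounds, and Section 5 contains the proofs. Section 6 discusses limitations.

## 2 Scales and the cost of depth

We first recall how the scale of a network enters the penalty. We then bound the representation costs.

### 2.1 Networks and their scales

We consider networks

$$g_\Theta(x):=W^L\sigma\bigl(\cdots W^2\sigma(W^1x+b^1)+b^2\cdots\bigr)+b^L,$$

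where $\sigma(t):=\max\{t,0\}$ acts coordinatewise. The depth $L$ is the number of weight matrices, and the widths are arbitrary. Throughout, we fix $p\in[1,2]$ and call

$$h(\Theta):=\sum_{l=1}^L\Bigl(\sum_{i,j}|W^l_{ij}|^p+\sum_i|b^l_i|^p\Bigr)$$

the *cost* of the network. The case $p=2$ is weight decay, which is the setting of the conjecture. The case $p=1$ is the entrywise $\ell_1$-norm used by Taheri et al. (2021), here with biases. We denote the singular values of a matrix by $s_1(W)\ge s_2(W)\ge\cdots$, continued by zeros, and the Euclidean norm by $\|\cdot\|$.

**Proposition 1 (Small scales are cheap).** *Let $g_\Theta$ have depth $D$, and let $\kappa\in(0,1]$. Then $\kappa g_\Theta$ is a network with the same architecture and cost at most $\kappa^{p/D}h(\Theta)$.*

This is the well-known rescaling in Taheri et al. (2021, Proposition 1), with biases added. Related rescalings appear in Timor et al. (2023) and Jacot (2023a,b). For us, the point is that a subnetwork can have an arbitrarily complicated direction at almost no cost, provided that its output is needed only at a small scale.

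### 2.2 Representation costs

A *polyhedron* is a finite union of compact simplices. A map on a polyhedron is *piecewise linear* if it is affine on every simplex of some triangulation. For such a map $f:\mathcal X\to\mathbb R^{d'}$ with $\mathcal X\subset\mathbb R^d$, we set

$$R_L(f):=\inf\bigl\{h(\Theta): g_\Theta\text{ has depth }L\text{ and equals }f\text{ on }\mathcal X\bigr\}.$$

We write $\underline R(f)$ and $\overline R(f)$ for the lower and upper limits of $R_L(f)/L$, and $R_\infty(f)$ for their common value if they agree.

The Jacobian rank is $\operatorname{rank}_{\rm J}(f):=\dim f(\mathcal X)$. If $\mathcal X$ is a cube, this is the largest rank of the Jacobian matrix at a point of differentiability. The bottleneck rank $\operatorname{rank}_{\rm BN}(f)$ is the smallest $m$ such that $f=f_2\circ f_1$ for piecewise linear maps $f_1:\mathcal X\to\mathbb R^m$ and $f_2:f_1(\mathcal X)\to\mathbb R^{d'}$.

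**Theorem 2 (Limiting cost).** *For every piecewise linear map $f$ on a polyhedron,*

$$\operatorname{rank}_{\rm J}(f)\le\underline R(f)\le\overline R(f)\le\operatorname{rank}_{\rm J}(f)+1.$$

The lower bound is due to Jacot (2023a) for $p=2$. The upper bound is our main result. It shows that the topology of $f(\mathcal X)$, however complicated, adds at most one unit per layer to the cost.

In outline, the construction works as follows. A point of a $k$-dimensional polyhedron is described by $k$ real coordinates and finitely many bits. The coordinates cost $k$ per layer. The bits can be packed into one neuron, except near certain inputs where continuity forces the packing to fail. For those inputs, we keep a backup in neurons with very small weights. The backup decays quickly, but we arrange that each input needs it only rarely. A slight amplification of the packed neuron then makes up for the loss.

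The theorem has a consequence for estimation. Consider data $y_i=f(x_i)+u_i$ with $x_1,\dots,x_n\in\mathcal X$, and the estimator

$$\widehat\Theta\in\operatorname*{arg\,min}_{\Theta\text{ of depth }L}\Bigl\{\frac1n\sum_{i=1}^n\|y_i-g_\Theta(x_i)\|^2+\frac\lambda L h(\Theta)\Bigr\}.$$

**Corollary 3 (Rank of regularized estimators).** *Let $k:=\operatorname{rank}_{\rm J}(f)$, and assume that $\lambda>0$ and $\lambda\ge 3\sum_i\|u_i\|^2/n$. There is an $L_0$, depending only on $f$ and $p$, such that for $L\ge L_0$, every minimizer satisfies*

$$s_{k+2}\bigl(\nabla g_{\widehat\Theta}(x)\bigr)\le e^{-L/(4k+8)}\qquad\text{for almost all }x\in\mathbb R^d.$$

The bound is uniform in the sample size. The same argument based on (1) controls only the singular values beyond the bottleneck rank.

## 3 An example: soft top-$k$ selection

We write $x_{(1)}\ge x_{(2)}\ge\cdots$ for the ordered coordinates of a vector. *Soft top-$k$ selection* is the piecewise linear map

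$$f_{k,d}:[0,1]^d\to[0,1]^d,\qquad f_{k,d}(x)_j:=\sigma\bigl(x_j-x_{(k+1)}\bigr).$$

Its values have at most $k$ nonzero coordinates, and it fixes every such vector in the cube. For odd $q\ge3$, we define

$$a_q:=\frac{q+1}{2q}\qquad\text{and}\qquad\rho_q:=a_q^{-a_q}(1-a_q)^{-(1-a_q)}.$$

The numbers $\rho_3=3/2^{2/3}\approx1.89$, $\rho_5\approx1.96,\dots$ increase strictly to $2$.

**Theorem 4 (Costs and ranks of top-$k$ selection).** *Let $k\ge1$ and $d\ge2k+1$, and let $q$ be the largest odd integer with $q\le d-k+1$. Then*

$$\operatorname{rank}_{\rm J}(f_{k,d})=k,\qquad\operatorname{rank}_{\rm BN}(f_{k,d})=2k,$$

*and*

$$k-1+\rho_q\le\underline R(f_{k,d})\le\overline R(f_{k,d})\le k+1.$$

For $k\ge2$, this disproves the conjecture. The asymptotic factor of two between the bottleneck rank and the cost is the largest possible, because every $k$-dimensional polyhedron embeds in $\mathbb R^{2k+1}$. Letting $d\to\infty$ shows that the additive constant in Theorem 2 is optimal for every $k\ge1$, even on cubes.

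For $k=1$, we can determine the cost exactly, together with the form of the optimal networks.

**Theorem 5 (Exact non-integer costs).** *Let $d\ge3$ be odd, and set $a:=a_d$ and $\rho:=\rho_d$. Then*

$$R_\infty(f_{1,d})=\rho.$$

*Moreover, consider networks of depths $L\to\infty$ that represent $f_{1,d}$ at cost $\rho L+o(L)$. For every $\delta>0$, all but $o(L)$ of their weight matrices satisfy*

$$\bigl|s_1(W^l)-(a\rho)^{1/p}\bigr|\le\delta,\qquad\bigl|s_2(W^l)-((1-a)\rho)^{1/p}\bigr|\le\delta,\qquad s_3(W^l)\le\delta.$$

Thus, the limiting cost takes infinitely many values between $1$ and $2$. For weight decay and $d=3$, the typical layer has the singular values $2^{1/6}\approx1.12$ and $2^{-1/3}\approx0.79$. Jacot (2023b) showed that if the cost is $L\operatorname{rank}_{\rm J}(f)+O(1)$, then the singular values of most layers are close to $0$ or $1$. Theorem 5 shows that this structure can fail without such an assumption.

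On non-convex domains, the upper bound of Theorem 2 can be attained.

**Lemma 6 (Autoencoding sparse probability vectors).** *Let $k\ge1$, and let $f$ be the identity on the probability vectors in $\mathbb R^{2k+3}$ with at most $k+1$ nonzero coordinates. Then $\operatorname{rank}_{\rm J}(f)=k$, $R_\infty(f)=k+1$, and $\operatorname{rank}_{\rm BN}(f)=2k+1$.*

## 4 Further technical results

We now state the two mechanisms behind our bounds. Inequalities between vectors are coordinatewise.

The first mechanism limits how often the packing of bits can fail. We call $\beta\in[0,\infty)^N$ *lacunary* if $\beta_{(j+1)}\le\beta_{(j)}/2$ for all $j$, where $\beta_{(N+1)}:=0$. For any $\beta\in[0,\infty)^N$, we define $\phi(\beta)$ by replacing the $j$th largest coordinate of $\beta$ by

$$2^{-j}\min_{l\le j}\bigl(\beta_{(l)}-\beta_{(l+1)}\bigr).$$

Tied coordinates are replaced by zero, so the result does not depend on how ties are broken. Hence, $\phi$ is continuous and piecewise linear. The definition also gives three properties:

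- $\phi(\beta)$ is lacunary;
- $0\le\phi(\beta)\le\beta$;
- $\beta_i\ge\beta_j$ implies $\phi(\beta)_i\ge\phi(\beta)_j$.

**Proposition 7 (Separation of amplitudes).** *Let $0<T\le S$, and define $U:[0,\infty)^N\to[0,\infty)^N$ by*

$$U(\beta)_j:=8^{-j}\bigl(T\beta_j+S\phi(\beta)_j\bigr).$$

*For every $\beta$, at most $B:=\binom N2$ terms of the sequence $\beta,U(\beta),U^2(\beta),\dots$ are not lacunary. Consequently, for every $r\ge B$,*

$$U^r(\beta)\ge2^{-(4N+1)r}\,T^BS^{r-B}\beta.$$

What matters is that the exponent of the small factor $T$ does not grow with $r$.

The second mechanism replaces the determinant at points where a set branches. For vectors in a Euclidean space, we set

$$A(u,v):=\sqrt{\|u\|^2\|v\|^2-\sigma(\langle u,v\rangle)^2}=\|u\|\min_{t\ge0}\|v-tu\|$$

and

$$\Phi(v_1,\dots,v_q):=\min_{\mathcal M}\prod_{\{i,j\}\in\mathcal M}A(v_i,v_j)\prod_{i\text{ unmatched}}\|v_i\|.$$

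The minimum runs over all matchings $\mathcal M$, that is, all collections of disjoint pairs in $\{1,\dots,q\}$, including the empty one. Orthonormal vectors have $\Phi=1$.

**Proposition 8 (Contraction of branches).** *Let $q\ge3$ be odd. If a map $G$ is $1$-Lipschitz and satisfies $G(tv)=tG(v)$ for all $t\ge0$, then*

$$\Phi\bigl(G(v_1),\dots,G(v_q)\bigr)\le\Phi(v_1,\dots,v_q).$$

*If $W$ is linear, then*

$$\Phi(Wv_1,\dots,Wv_q)\le s_1(W)^{(q+1)/2}s_2(W)^{(q-1)/2}\,\Phi(v_1,\dots,v_q).$$

Neither inequality loses a constant factor, so they can be iterated over any number of layers. This yields a lower bound at every depth.

**Lemma 9 (Cost of branching).** *Let $m\ge0$, let $q\ge3$ be odd, and let $d\ge m+q$. Assume that a network $g_\Theta:\mathbb R^d\to\mathbb R^d$ of depth $L$ fixes the points $x+te_{m+i}$ for all $x\in[0,1]^m\times\{0\}^{d-m}$, $t\in[0,1]$, and $i\in\{1,\dots,q\}$. Then*

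$$h(\Theta)\ge(m+\rho_q)L.$$

## 5 Additional materials and proofs

### 5.1 Additional materials

We use the following standard facts.

1. Images of polyhedra under piecewise linear maps are polyhedra. Compositions of such maps, and inverses of injective ones, are piecewise linear. Every such map extends to a continuous map with finitely many affine pieces on the ambient space (see Rourke and Sanderson, 1972, Chapters 1–2).
2. Every continuous map on $\mathbb R^m$ with finitely many affine pieces is a network of depth at most $\lceil\log_2(m+1)\rceil+1$ (Arora et al., 2018, Theorem 2.1).
3. Every continuous odd map from the $m$-dimensional sphere to $\mathbb R^m$ has a zero (Borsuk–Ulam). Every $k$-dimensional polyhedron embeds piecewise linearly in $\mathbb R^{2k+1}$, but the $k$-skeleton of the $(2k+2)$-simplex has no continuous injection into $\mathbb R^{2k}$ (van Kampen–Flores). See Matoušek (2003).

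A *block* is a network followed by one more application of $\sigma$. When blocks are composed, their depths and costs add. When blocks of equal depth run side by side, their costs add. A nonnegative number can be multiplied by $\gamma\ge0$ in one layer at cost $\gamma^p$; in particular, it can be carried along at cost $1$ per layer. By Facts 1 and 2, every nonnegative piecewise linear map on a polyhedron in $\mathbb R^m$ is computed by a block whose depth depends only on $m$.

We need three auxiliary results.

**Lemma 10 (Repeating a block).** *Let $E:f(\mathcal X)\to[0,\infty)^m$ be injective and piecewise linear. If a block of depth $D$ and cost $C$ fixes every point in the image of $E$, then $\overline R(f)\le C/D$.*

The next lemma is a form of the classical decoding of superincreasing subset sums. It is related to bit extraction (Bartlett et al., 1998). We write $\odot$ for the coordinatewise product.

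**Lemma 11 (Unpacking bits).** *For every $N$, there is a block that maps $(\langle\epsilon,\beta\rangle,\beta)$ to $\epsilon\odot\beta$ for all $\epsilon\in\{0,1\}^N$ and all lacunary $\beta\in[0,1]^N$.*

The last lemma is the argument behind the lower bound in (1). We write $\|W\|_p^p:=\sum_is_i(W)^p$ for the Schatten norm.

**Lemma 12 (Volumes).** *Every network of depth $L$ satisfies $\sum_l\|W^l\|_p^p\le h(\Theta)$. Moreover, the input space is covered by finitely many closed convex sets on each of which $g_\Theta$ is affine, with a linear part $J$ that satisfies*

$$s_1(J)\cdots s_m(J)\le\Bigl(\frac{h(\Theta)}{mL}\Bigr)^{mL/p}\qquad\text{for all }m\ge1.$$

*In particular, $g_\Theta$ increases the $m$-dimensional volume of an $m$-simplex by at most this factor.*

### 5.2 Proofs

#### 5.2.1 Proof of Proposition 1

We replace $(W^l,b^l)$ by $(\kappa^{1/D}W^l,\kappa^{l/D}b^l)$. By induction and the homogeneity of $\sigma$, this multiplies the output of layer $l$ by $\kappa^{l/D}$. Every parameter is multiplied by a factor of at most $\kappa^{1/D}$. ∎

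#### 5.2.2 Proof of Theorem 2

Set $K:=f(\mathcal X)$ and $k:=\dim K$. If $k=0$, then $K$ is finite and embeds in $[0,\infty)$, so Lemma 10 with one identity neuron gives the claim. We thus assume $k\ge1$.

*Lower bound.* The domain contains a $k$-simplex on which $f$ is affine and injective. The map $f$ multiplies its volume by some $c>0$. Lemma 12 gives $R_L(f)\ge kLc^{p/(kL)}$, and hence $\underline R(f)\ge k$.

*Upper bound.* We construct a block for Lemma 10 in four steps.

*Step 1: coordinates and bits.* Triangulate $K$, pass to the barycentric subdivision, and number its vertices $1,\dots,N$. Vertex $j$ is the barycenter of a simplex of the original triangulation, whose dimension we denote by $c(j)\in\{0,\dots,k\}$. The vertices of any simplex of the subdivision have distinct values of $c$.

Let $y\in[0,1]^N$ be the barycentric coordinates of a point of $K$ in the subdivision. They determine the point and depend on it piecewise linearly. Define

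$$z_i:=\sum_{j:\,c(j)=i}y_j\qquad\text{for }i\in\{0,\dots,k\}.$$

The vector $z:=(z_1,\dots,z_k)$ lies in the simplex $\Delta:=\{z\ge0:\sum_{i=1}^kz_i\le1\}$, and it determines $z_0=1-\sum_{i=1}^kz_i$. Hence, $\beta^0(z)_j:=z_{c(j)}$ defines a nonnegative affine map on $\Delta$. Each sum in the display has at most one nonzero term, so

$$y=\epsilon\odot\beta^0(z)\qquad\text{with }\epsilon_j:=\mathbf 1\{y_j>0\}.$$

*Step 2: choice of the scales.* Fix $\delta>0$, and let $B:=\binom N2$. We make the following choices in order.

First, choose $0<\tau<1<\alpha$ such that $N\tau^p+\alpha^p\le1+\delta$. Second, choose an integer $r>B$ such that $\tau^B\alpha^{r-B}>1$. Third, let $M$ be any positive integer large enough that

$$2^{-(4N+1)r}\bigl(\tau^B\alpha^{r-B}\bigr)^M\ge1.$$

With $S:=\alpha^M$ and $T:=\tau^M$, define the nonnegative piecewise linear maps

$$\beta^i:=U^i\circ\beta^0\qquad\text{and}\qquad\phi^i:=\phi\circ\beta^i$$

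on $\Delta$. Proposition 7 ensures that

$$\beta^r(z)\ge\beta^0(z)\qquad\text{for all }z\in\Delta.\tag{2}$$

Finally, consider the $2r+1$ maps $\beta^0$, $\phi^i$, and $S\phi^i$ for $0\le i<r$. Each is computed by a block whose depth depends only on $k$. By Proposition 1, we can choose $\kappa\in(0,1]$ so small that $\kappa$ times each of these maps has a block of that depth with cost at most $1$, and has values in $[0,1]^N$.

We encode the points of $K$ by $E:=(z,\kappa y)$, which is injective and piecewise linear.

*Step 3: one round.* Round $i\in\{0,\dots,r-1\}$ starts from the state $(z,\kappa\,\epsilon\odot\beta^i)$, where we suppress the argument $z$. It consists of five operations.

1. Compute $\kappa\phi^i$ from $z$, and append it to the state.
2. Replace the appended vector by the single number
$$\sum_{j=1}^N\min\{\kappa\epsilon_j\beta^i_j,\ \kappa\phi^i_j\}=\kappa\langle\epsilon,\phi^i\rangle.$$
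The equality holds because $0\le\phi^i\le\beta^i$.
3. Apply $M$ diagonal layers with weight $1$ on the first $k$ coordinates, weight $\tau$ on the next $N$, and weight $\alpha$ on the last. The state becomes
$$\bigl(z,\ \kappa T\,\epsilon\odot\beta^i,\ \langle\epsilon,\kappa S\phi^i\rangle\bigr).$$
4. Compute $\kappa S\phi^i$ from $z$, and append it. This vector is lacunary and lies in $[0,1]^N$.
5. Use Lemma 11 to obtain $\kappa S\,\epsilon\odot\phi^i$. Add it to $\kappa T\,\epsilon\odot\beta^i$, and multiply the $j$th coordinate of the sum by $8^{-j}$.

By the definition of $U$, the resulting state is $(z,\kappa\,\epsilon\odot\beta^{i+1})$.

After the last round, we append $\kappa\beta^0$ and take its coordinatewise minimum with $\kappa\,\epsilon\odot\beta^r$. By (2), this returns the state to $(z,\kappa\,\epsilon\odot\beta^0)=(z,\kappa y)$. All states are nonnegative, so the entire procedure is a block that fixes $E(K)$ pointwise.

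*Step 4: the cost.* Operation 3 has depth $M$ and cost $M(k+N\tau^p+\alpha^p)\le M(k+1+\delta)$.

Operations 2 and 5 and the final minimum are fixed blocks that depend only on $k$ and $N$. Each appending operation costs at most $1$, plus the cost of carrying at most $k+N+1$ numbers through a number of layers that depends only on $k$.

Hence, the block has depth at least $rM$ and cost at most $rM(k+1+\delta)+Cr$, where $C$ depends only on $k$, $N$, and $p$. Lemma 10 yields

$$\overline R(f)\le k+1+\delta+\frac CM.$$

We let $M\to\infty$ and then $\delta\to0$. ∎

#### 5.2.3 Proof of Corollary 3

By Theorem 2, there is an $L_0$ such that $R_L(f)\le(k+7/6)L$ for all $L\ge L_0$. Comparing $\widehat\Theta$ with the networks that represent $f$ gives

$$\frac{h(\widehat\Theta)}L\le\frac1{\lambda n}\sum_{i=1}^n\|u_i\|^2+\frac{R_L(f)}L\le k+\frac32.$$

Lemma 12 with $m=k+2$ then shows that, almost everywhere,

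$$s_{k+2}\bigl(\nabla g_{\widehat\Theta}(x)\bigr)\le\Bigl(1-\frac1{2k+4}\Bigr)^{L/p}\le e^{-L/(4k+8)},$$

where we use $p\le2$. ∎

#### 5.2.4 Proof of Theorem 4

The image of $f_{k,d}$ consists of the $k$-sparse vectors in the cube, so the Jacobian rank is $k$. The bounds on the cost follow from Theorem 2 and from Lemma 9 with $m=k-1$. It remains to compute the bottleneck rank.

Any $2k$ columns of a $2k\times d$ Vandermonde matrix with distinct nodes are linearly independent. The matrix is therefore injective on $k$-sparse vectors, and Fact 1 gives $\operatorname{rank}_{\rm BN}(f_{k,d})\le2k$.

Conversely, suppose that $f_{k,d}=f_2\circ f_1$, where $f_1$ has values in $\mathbb R^{2k-1}$. Then $f_1$ is injective on the $k$-sparse vectors in the cube. The unit vectors $v\in\mathbb R^{2k+1}$ with coordinate sum zero form a sphere of dimension $2k-1$. On this sphere, define

$$u(v)_j:=\bigl(v_j-v_{(k+1)}\bigr)/2\qquad\text{for }j\le2k+1,$$

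and pad $u(v)$ with zeros to a vector in $[-1,1]^d$. Since $v_{(k+1)}$ is the median and $v$ is not constant, $u$ is continuous, odd, and nowhere zero. The vectors $\sigma(u(v))$ and $\sigma(-u(v))$ are thus distinct, and both are $k$-sparse. Hence, the odd map

$$v\mapsto f_1\bigl(\sigma(u(v))\bigr)-f_1\bigl(\sigma(-u(v))\bigr)$$

has no zero. This contradicts the Borsuk–Ulam theorem. ∎

#### 5.2.5 Proof of Theorem 5

Lemma 9 with $m=0$ and $q=d$ gives $\underline R(f_{1,d})\ge\rho$. The claim on the singular values follows from inequality (5) in the proof of that lemma. Indeed, $C^l=W^l$ when $m=0$, the left-hand side of (5) is $o(L)$, and the function $\psi$ there is bounded away from zero outside every neighborhood of $1$.

For the upper bound, the idea is to let the positive and negative half-lines of one neuron carry different signals. Set

$$\alpha:=(a\rho)^{1/p}\qquad\text{and}\qquad\tau:=((1-a)\rho)^{1/p}.$$

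Then $\tau<1<\alpha$, $\alpha^p+\tau^p=\rho$, and $\alpha^{d+1}\tau^{d-1}=1$. Fix a positive integer $M$, and let $S:=\alpha^M$ and $T:=\tau^M$.

*Step 1: an elementary move.* Let $\xi,u,v\in[0,1/S]$ with $\xi u=0$. One layer maps these numbers to the nonnegative pair $(\xi-u+1/S,\,v)$. Next, $M$ diagonal layers with weights $(\alpha,\tau)$ give $(w,Tv)$, where $w=S(\xi-u)+1$. One more layer produces

$$\bigl(\sigma(w-1),\ \sigma(1-w),\ Tv\bigr)=(S\xi,\ Su,\ Tv).$$

This move costs at most $M\rho$ plus an absolute constant.

*Step 2: favoring one coordinate.* The image of $f_{1,d}$ is $K=\{te_j:t\in[0,1],\,1\le j\le d\}$. For a fixed index $i$, the linear map

$$x\mapsto(\xi,u,v):=\Bigl(x_i,\ \sum_{j\ne i}x_j,\ \sum_{j\ne i}jx_j\Bigr)$$

is injective on $K$, and $\xi u=\xi v=0$ there. This map and its inverse are computed by blocks that do not depend on $M$.

For sufficiently small $x\in K$, we apply the linear map, the elementary move, and the elementary move with the roles of $u$ and $v$ exchanged. This gives $(S^2\xi,STu,STv)$. After applying the inverse map, we have multiplied $x_i$ by $S^2$ and every other coordinate by $ST$.

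*Step 3: taking turns.* We carry out Step 2 for $i=1,\dots,d$. In total, every coordinate is multiplied by $S^{d+1}T^{d-1}=1$. The resulting block fixes $\kappa K$ pointwise if $\kappa>0$ is small enough for all of the above size restrictions. Its depth is at least $2dM$, and its cost is at most $2dM\rho+C$ with $C$ independent of $M$. Lemma 10 and $M\to\infty$ give $\overline R(f_{1,d})\le\rho$. ∎

#### 5.2.6 Proof of Lemma 6

The domain is the $k$-skeleton of the $(2k+2)$-simplex. Its dimension and Fact 3 give the two ranks, and Theorem 2 gives $\overline R(f)\le k+1$.

The domain contains the boundary of a $(k+1)$-simplex $Q$. Let $\Pi$ be the orthogonal projection onto the affine hull of $Q$. If $g_\Theta$ represents $f$, then $\Pi\circ g_\Theta$ fixes the boundary of $Q$. Since $Q$ does not retract onto its boundary, $\Pi(g_\Theta(Q))$ contains $Q$. Lemma 12 with $m=k+1$ now gives $h(\Theta)\ge(k+1)L$. ∎

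#### 5.2.7 Proof of Proposition 7

We call a pair of indices $i<j$ *settled* in $\beta$ if $\beta_i\ge2\beta_j$. We show that settled pairs remain settled, and that every non-lacunary step settles a new pair. Write $\gamma:=T\beta+S\phi(\beta)$.

If $i<j$ is settled in $\beta$, then $\gamma_i\ge\gamma_j$, because $\phi$ preserves the order of the coordinates. Hence, $U(\beta)_i\ge8U(\beta)_j$, and the pair is settled in $U(\beta)$.

Now suppose that $\beta$ is not lacunary. Let $l\le N-1$ be the largest index with $\beta_{(l+1)}>\beta_{(l)}/2$. By this inequality and the maximality of $l$, the gaps $\delta_m:=\beta_{(m)}-\beta_{(m+1)}$ satisfy

$$\delta_l<\beta_{(l+1)}\le2\delta_{l+1}.$$

Therefore, $\min_{m\le l+1}\delta_m\ge\frac12\min_{m\le l}\delta_m$, which gives $\phi(\beta)_{(l+1)}\ge\phi(\beta)_{(l)}/4$.

Let $i<j$ be the two indices that occupy the positions $l$ and $l+1$, in either order. This pair is not settled in $\beta$, because $\beta_{(l)}<2\beta_{(l+1)}$. But the above shows that $\gamma_i\ge\gamma_j/4$, so

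$$U(\beta)_i=8^{-i}\gamma_i\ge2\cdot8^{-j}\gamma_j=2U(\beta)_j.$$

The pair is thus settled in $U(\beta)$. There are only $B$ pairs, which proves the first claim.

For the second claim, note that $U(\beta)\ge8^{-N}T\beta$ always holds. If $\beta$ is lacunary, then $\delta_m\ge\beta_{(m)}/2$ for all $m$. Hence, $\phi(\beta)\ge2^{-N-1}\beta$ and $U(\beta)\ge2^{-4N-1}S\beta$. We multiply these bounds over $r$ steps and use $T\le S$. ∎

#### 5.2.8 Proof of Proposition 8

*Claim 1: homogeneous contractions.* We have $\|G(u)\|\le\|u\|$ and, for $t\ge0$,

$$\|G(v)-tG(u)\|=\|G(v)-G(tu)\|\le\|v-tu\|.$$

Thus, no factor in the definition of $\Phi$ increases.

*Claim 2: linear maps.* The idea is to connect the identity to $W$ by a flow and to differentiate along it.

By Claim 1 and scaling, linear maps preserve the property $\Phi=0$. We can thus assume $\Phi(v_1,\dots,v_q)>0$. We can also assume that the domain has dimension at least two, extending $W$ by zero if necessary.

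Since $\Phi$ is a continuous function of the inner products, we can replace $W$ by $(W^\top W+\delta I)^{1/2}$ and let $\delta\downarrow0$ at the end. Hence, let $W=e^H$, where $H$ is symmetric with eigenvalues $\mu_1\ge\mu_2\ge\cdots$.

Set $v_i(t):=e^{tH}v_i$. Since $e^{tH}$ is invertible, $\Phi$ stays positive along this flow. The function $F(t):=\log\Phi(v_1(t),\dots,v_q(t))$ is a minimum of finitely many continuously differentiable functions, one for each matching. It is therefore Lipschitz on $[0,1]$, and at almost every $t$, its derivative equals that of any minimizing matching.

Fix such a $t$ and a minimizing matching. Removing the pairs with nonpositive inner product does not change the value, so we can assume that all matched pairs have positive inner product. The unmatched vectors have pairwise nonpositive inner products, since otherwise adding a pair would decrease the value. Their number $m$ is odd.

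For a matched pair, $A$ is locally the area of the parallelogram spanned by the two vectors. If $\Pi$ is the orthogonal projection onto their span, then

$$\frac{d}{dt}\log A\bigl(v_i(t),v_j(t)\bigr)=\operatorname{tr}(\Pi H)\le\mu_1+\mu_2.$$

For the unmatched vectors, let $u_i:=v_i(t)/\|v_i(t)\|$ and $c_i:=\langle u_i,w\rangle$, where $w$ is a unit eigenvector of $H$ for $\mu_1$. The nonpositive inner products imply

$$\sum_{c_i>0}c_i^2=\Bigl\langle w,\sum_{c_i>0}c_iu_i\Bigr\rangle\le\Bigl\|\sum_{c_i>0}c_iu_i\Bigr\|\le\Bigl(\sum_{c_i>0}c_i^2\Bigr)^{1/2}.$$

This sum is thus at most $1$, and the same holds for the negative $c_i$. Since $m$ is odd, it follows that $\sum_ic_i^2\le\min\{m,2\}\le(m+1)/2$. Hence,

$$\sum_{i\text{ unmatched}}\frac d{dt}\log\|v_i(t)\|=\sum_{i\text{ unmatched}}\langle u_i,Hu_i\rangle\le m\mu_2+\frac{m+1}2(\mu_1-\mu_2).$$

Adding the contributions of the $(q-m)/2$ matched pairs gives

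$$F'(t)\le\frac{q+1}2\mu_1+\frac{q-1}2\mu_2.$$

We integrate over $[0,1]$ and use $e^{\mu_i}=s_i(W)$. ∎

#### 5.2.9 Proof of Lemma 9

The idea is to track a volume in the first $m$ directions and the quantity $\Phi$ in the remaining ones. Write $a:=a_q$ and $\rho:=\rho_q$.

*Step 1: differentiation.* The pre-activations are finitely many piecewise linear functions. Hence, there is a nonempty, relatively open subset of $(0,1)^m\times\{0\}^{d-m}$ on which each of them is affine and either nowhere zero or identically zero. Fix a point $x^0$ in this subset; for $m=0$, this is the origin.

We follow the one-sided directional derivatives at $x^0$ through the network. An affine step acts on them by $W^l$. An activation step acts by a map $G$ whose $j$th coordinate is $v_j$, $0$, or $\sigma(v_j)$, according to whether the $j$th pre-activation at $x^0$ is positive, negative, or zero.

At each stage, let $V$ be the image of $\operatorname{span}(e_1,\dots,e_m)$, and let $v_i$ be the image of $e_{m+i}$. By the choice of $x^0$, the set $V$ is a linear space. It has dimension $m$, because the complete network fixes the first $m$ directions. We regard the $v_i$ as elements of the Euclidean quotient by $V$. They are orthonormal at the input and at the output, so $\Phi=1$ at both ends.

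*Step 2: activation steps.* By the choice of $x^0$, the vectors in $V$ vanish in every coordinate whose pre-activation is zero. Hence, $G$ is a linear contraction on $V$, and

$$G(v+w)=G(v)+G(w)\qquad\text{for all }v\text{ and all }w\in V.$$

Thus, $G$ induces a positively homogeneous map from the quotient by $V$ to the quotient by $G(V)$. This map is $1$-Lipschitz, because

$$\operatorname{dist}\bigl(G(v)-G(v'),G(V)\bigr)\le\|G(v)-G(v'+w)\|\le\|v-v'-w\|$$

for all $w\in V$. Consequently, activation steps increase neither volumes in $V$ nor, by Proposition 8, the value of $\Phi$.

*Step 3: affine steps.* In orthonormal bases adapted to $V$ and $W^lV$, we have

$$W^l=\begin{pmatrix}B^l&Z^l\\0&C^l\end{pmatrix},$$

where $B^l$ is an $m\times m$ matrix and $C^l$ is the induced map between the quotients. Replacing $Z^l$ by $-Z^l$ does not change the singular values. Averaging the two matrices and using the convexity of the Schatten norm, together with Lemma 12, gives

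$$h(\Theta)\ge\sum_l\|W^l\|_p^p\ge\sum_l\|B^l\|_p^p+\sum_l\|C^l\|_p^p.\tag{3}$$

Steps 1 and 2 and Proposition 8 yield

$$\prod_l|\det B^l|\ge1\qquad\text{and}\qquad\prod_ls_1(C^l)^as_2(C^l)^{1-a}\ge1.\tag{4}$$

*Step 4: arithmetic and geometric means.* The first part of (4) implies $\sum_l\|B^l\|_p^p\ge mL$.

For the second part, let $\psi(t):=t-1-\log t\ge0$. The definition of $\rho$ gives $(a\rho)^a((1-a)\rho)^{1-a}=1$. Hence, for all $s,s'>0$,

$$s^p+s'^p-\rho=a\rho\,\psi\Bigl(\frac{s^p}{a\rho}\Bigr)+(1-a)\rho\,\psi\Bigl(\frac{s'^p}{(1-a)\rho}\Bigr)+p\rho\log\bigl(s^as'^{\,1-a}\bigr).$$

We apply this identity to the two largest singular values of each $C^l$, sum over the layers, and use (4) to find

$$\sum_l\|C^l\|_p^p-\rho L\ge\sum_l\Bigl[a\rho\,\psi\Bigl(\frac{s_1(C^l)^p}{a\rho}\Bigr)+(1-a)\rho\,\psi\Bigl(\frac{s_2(C^l)^p}{(1-a)\rho}\Bigr)+\sum_{i\ge3}s_i(C^l)^p\Bigr].\tag{5}$$

The right-hand side is nonnegative, so the claim follows from (3). ∎

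#### 5.2.10 Proof of Lemma 10

Fix a block that computes $E\circ f$ on $\mathcal X$ and a network that computes $E^{-1}$ on the image of $E$. Between them, insert copies of the given block and fewer than $D$ identity layers, so that the total depth is $L$. The result represents $f$ at cost at most $CL/D+O(1)$. ∎

#### 5.2.11 Proof of Lemma 11

The pairs $(\epsilon\odot\beta,\beta)$ in question form a polyhedron: there is one polytope for each $\epsilon$ and each ordering of the coordinates. Every positive coordinate of a lacunary vector exceeds the sum of all smaller coordinates. The linear map $(y,\beta)\mapsto(\sum_jy_j,\beta)$ is therefore injective on this polyhedron. By Facts 1 and 2, its inverse is computed by a block. ∎

#### 5.2.12 Proof of Lemma 12

The concavity and subadditivity of $t\mapsto t^{p/2}$ give

$$\|W\|_p^p=\operatorname{tr}\bigl((W^\top W)^{p/2}\bigr)\le\sum_j\bigl((W^\top W)_{jj}\bigr)^{p/2}\le\sum_{i,j}|W_{ij}|^p,$$

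which proves the first claim.

The inputs that are compatible with a given activation pattern form a closed convex set. On this set, the network is affine with linear part $J=W^LD^{L-1}W^{L-1}\cdots D^1W^1$, where the $D^l$ are diagonal with entries in $\{0,1\}$. The product of the $m$ largest singular values is submultiplicative. Together with the inequality of arithmetic and geometric means, this yields

$$\prod_{i=1}^ms_i(J)\le\prod_{l=1}^L\prod_{i=1}^ms_i(W^l)\le\Bigl(\frac1{mL}\sum_{l=1}^L\sum_{i=1}^ms_i(W^l)^p\Bigr)^{mL/p}\le\Bigl(\frac{h(\Theta)}{mL}\Bigr)^{mL/p}.$$

The left-hand side bounds the factor by which $J$ multiplies $m$-dimensional volumes. ∎

## 6 Discussion

At large depth, weight decay and $\ell_1$-regularization measure the dimension of a function's range, up to an additive term between zero and one. They do not measure the width of the narrowest possible bottleneck. A layer must have enough neurons to keep inputs with different outputs apart, but many of these neurons can have very small weights as long as each input relies on them only rarely.

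The results do not depend on whether biases are penalized, since our upper bounds count them and our lower bounds ignore them. They also do not require growing widths: for a fixed accuracy in the cost per layer, our networks repeat one fixed block.

Several questions remain. We have not shown that $R_L(f)/L$ converges for every $f$, and we know its exact position within the unit interval of Theorem 2 only for special families. Our constructions also need large depths and signals of very different scales, so the bottleneck rank may still be informative at moderate depths or in finite precision. Finally, our results concern minimal costs and global minimizers. Whether gradient methods find networks of this kind is open.
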